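# Metric Fairness Under Composition: The Trade-off Between AND and OR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mossé [7] showed that under multiplicative metric fairness, the AND of $k$ independent classifiers loses a factor $k$ in fairness, while their OR loses nothing. We ask how far this can be improved by measuring differences in treatment in some other way. We allow every metric on acceptance probabilities under which some interval has finite length. Over this class, we find the exact minimum of the product of the losses for an AND of $k$ and an OR of $\ell$ independent classifiers: it is the slope of $1-(1-p^k)^\ell$ at its interior fixed point. For $k=\ell$, we determine the trade-off between the two losses asymptotically. Multiplicative metric fairness is optimal if OR must be lossless. If OR may lose a fixed factor $B>1$, the optimal loss for AND falls from $k$ to $(1+o(1))\,(\max_{n\in\mathbb N} nB^{-n})\ln^2k$, using a metric that depends on $k$ and $B$. Finally, for each $r>1$ we give a single notion of fairness with AND loss $k^{1/r}$ and OR loss $\Theta_r((\ln k)^{1-1/r})$. Among notions with this AND loss for all $k$, its OR loss is optimal to within an additive $1/r$.

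**Keywords and phrases** algorithmic fairness, metric fairness, fairness under composition, lower bounds

## 1 Introduction

Metric fairness, due to Dwork, Hardt, Pitassi, Reingold, & Zemel [4], requires that the difference in treatment between two individuals be at most the difference in their qualifications. To apply it to a randomized classifier that accepts or rejects, one must decide how far apart two probabilities of acceptance are. Mossé [7] showed that this decision affects how well fairness survives composition. We treat it as a parameter to be optimized.

▶ **Definition 1** (Scale). *A* scale *is a metric $D$ on $(0,1)$ under which some nondegenerate interval has finite length. That is, $\sum_jD(z_{j-1},z_j)$ is bounded over all finite increasing sequences in that interval. A classifier $C$ is* $D$-fair *with respect to a metric $d$ on individuals if for all individuals $u,v$,*
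$$D\big(\Pr[C(u)=1],\,\Pr[C(v)=1]\big)\le d(u,v).$$

Additive metric fairness uses the scale $|p-q|$, and multiplicative metric fairness uses $|\ln p-\ln q|$. Other scales include the Hellinger distance, the two-sided ratio metric of [4], and $|\varphi(p)-\varphi(q)|$ for any strictly monotone $\varphi$.

### Loss under composition

Let $C_1,\dots,C_k$ have independent randomness. Following Dwork & Ilvento [5], $C_{AND}$ accepts when all of them accept, and $C_{OR}$ accepts when at least one does.

▶ **Definition 2** (Loss). *For $k\ge2$, the* losses *$\mathsf{And}_D(k)$ and $\mathsf{Or}_D(k)$ are the least constants, possibly infinite, such that for all $p,q\in(0,1)^k$,*
$$D\Big(\prod_ip_i,\ \prod_iq_i\Big)\le\mathsf{And}_D(k)\cdot\max_iD(p_i,q_i),$$
$$D\Big(1-\prod_i(1-p_i),\ 1-\prod_i(1-q_i)\Big)\le\mathsf{Or}_D(k)\cdot\max_iD(p_i,q_i).$$

Thus if each $C_i$ is $D$-fair with respect to $d_i$, then $C_{AND}$ is $D$-fair with respect to $\mathsf{And}_D(k)\cdot\max_id_i$, and no smaller factor always works. The same holds for OR.

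Some condition like finite length is needed for a comparison of losses to be meaningful. For $0<\theta<1$, the power $D^\theta$ is a metric that expresses the same constraints as $D$ in different units, yet its losses are the $\theta$-th powers of those of $D$.

▶ **Example 3** (The known scales). The additive scale has $\mathsf{And}(k)=\mathsf{Or}(k)=k$. By [7, Theorem 10], the multiplicative scale has $\mathsf{And}(k)=k$ and $\mathsf{Or}(k)=1$. The *mirror image* $D(1-p,1-q)$ of a scale exchanges its two losses.

Either composition can therefore be made lossless. The obstacle to doing well on both is the following system.

▶ **Example 4** (Several employers, several interviews). An applicant applies to $\ell$ employers. Each makes an offer if the applicant passes all $k$ of its interviews. If each interview is passed independently with probability $p$, the probability of receiving some offer is
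$$F_{k,\ell}(p)=1-(1-p^k)^\ell .$$
This map has a unique fixed point $y\in(0,1)$, and it pulls apart applicants near $y$ by the factor
$$\lambda(k,\ell):=F_{k,\ell}'(y).$$
We write $\lambda_k=\lambda(k,k)$. For instance, $\lambda_2=6-2\sqrt5\approx1.53$, and $\lambda_k\sim\ln^2k$ as $k\to\infty$.

### Our results

The first result says that Example 4 determines the best product of losses. For $0<\beta<1$, define the *power scale*
$$P_\beta(p,q)=\Big|\big(\ln\tfrac1{1-p}\big)^\beta-\big(\ln\tfrac1{1-q}\big)^\beta\Big|.$$

▶ **Theorem 5** (Product). *For all integers $k,\ell\ge2$, every scale $D$ satisfies*
$$\mathsf{And}_D(k)\cdot\mathsf{Or}_D(\ell)\ge\lambda(k,\ell).$$
*Equality holds for $D=P_\beta$, for a suitable $\beta=\beta(k,\ell)\in(0,1)$.*

Next we fix a budget $B\ge1$ for OR and ask for the best loss for AND. Define
$$A(k,B)=\inf\{\mathsf{And}_D(k): D\text{ is a scale with }\mathsf{Or}_D(k)\le B\},$$
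$$\Lambda(k,B)=\sup_{n=1,2,\dots}\frac{\lambda(k,k^n)}{B^n},\qquad \kappa(B)=\max_{n=1,2,\dots}\frac n{B^n}\quad(\text{for }B>1).$$

▶ **Theorem 6** (Frontier). *For all integers $k\ge2$ and all $B\ge1$, we have $A(k,B)\ge\Lambda(k,B)$. Moreover:*

- **(a)** *$A(k,1)=k$.*
- **(b)** *For $k\ge3$ and $0<\epsilon\le1$, we have $A(k,1+\epsilon)=\Theta\big(N\ln(1+k/N)\big)$, where $N=(\ln k)/\epsilon$ and the implied constants are absolute.*
- **(c)** *For fixed $B>1$, we have $A(k,B)=(\kappa(B)+o(1))\ln^2k$ as $k\to\infty$.*
- **(d)** *If $3.2\le B\le\lambda_k/3.2$, then $A(k,B)=\lambda_k/B$.*
- **(e)** *As $k\to\infty$, we have $A(k,B)=(1+o(1))\Lambda(k,B)$ uniformly over $1\le B\le\lambda_k/3.2$.*

Part (a) shows that no scale improves Mossé's AND loss while keeping OR lossless. Part (c) shows that a one percent loss for OR reduces the AND loss from $k$ to $O(\ln^2k)$. For large $k$, the range in (e) extends past the balanced point $B=\sqrt{\lambda_k}$, and the other half of the frontier is the mirror image of this half. We do not determine $A(k,B)$ exactly for every fixed $k$ and $B$.

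The scales behind Theorem 6(b)–(e) depend on $k$. Our last result concerns one scale used for every number of classifiers. For $r\ge1$, let
$$R_r(p,q)=\Big|\big(\ln\tfrac1p\big)^{1/r}-\big(\ln\tfrac1q\big)^{1/r}\Big|,$$
so that $R_1$ is the multiplicative scale.

▶ **Theorem 7** (One scale). *Fix $r>1$. If independent classifiers $C_i$ are $R_r$-fair with respect to $d_i$, then $C_{AND}$ is $R_r$-fair with respect to $(\sum_id_i^r)^{1/r}$. The losses are*
$$\mathsf{And}_{R_r}(k)=k^{1/r},\qquad\mathsf{Or}_{R_r}(\ell)=\Theta_r\big((\ln\ell)^{1-1/r}\big).$$
*Conversely, if a scale $D$ has $\mathsf{And}_D(k)\le Mk^{1/r}$ for all $k\ge2$, then for all $\ell\ge2$,*
$$\mathsf{Or}_D(\ell)\ge\frac{\mathsf{Or}_{R_r}(\ell)-1/r}{M}.$$

The improved scales are more lenient than the multiplicative scale at very small probabilities. Remark 14 quantifies this cost.

After related work (§1.1) and notation (§1.2), §2 proves the lower bound in Theorem 5, and §3 shows that it is attained. §4 proves Theorem 6, and §5 proves Theorem 7.

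### 1.1 Related work

Dwork et al. [4] define metric fairness for a general distance between outcome distributions. Dwork & Ilvento [5] study AND and OR on the additive scale, and Mossé [7] gives tight bounds on the multiplicative scale. The lower bounds in [5, 7] concern one fixed scale. We know of no earlier work that optimizes composition loss over all scales.

The closest technical work concerns probability amplification, which goes back to Moore & Shannon [6]. Valiant [11] used the fixed point of $F_{2,2}$ to build monotone formulas for majority. The rule in Example 4 is the tribes function of Ben-Or & Linial [1]. Boppana [2] limited amplification by comparing derivatives with the binary entropy $H$, and our use of weights in §3 follows this idea.

Boppana's inequality [2, 3] is the case $k=2$ of
$$k\,p^{k-1}H(p)\le\sqrt{\lambda_k}\;H(p^k).$$
Yuster [12] conjectured this for all integers $k\ge2$, and Ho [8] proved it for all real $k>1$. In our terms, it says that on equal inputs, the scale $|\int_p^q dz/H(z)|$ loses $\sqrt{\lambda_k}$ for both compositions. The analytic content of the upper bound at the single balanced point $k=\ell$, $B=\sqrt{\lambda_k}$ is therefore already in those papers. Our results add the lower bound for arbitrary scales, the exact optimum for $k\ne\ell$, and the rest of the frontier. We use different scales and do not rely on the entropy inequality, although §3.2 uses concavity of the logarithmic mean, as Ho's proof does.

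The discounted maximum in §4.2 is modeled on the Rota–Strang construction of norms for the joint spectral radius [9]. The function defining $P_\beta$ is a quantile function of the Weibull distribution [10].

### 1.2 Notation

Acceptance probabilities lie in $(0,1)$, and composed classifiers are always independent. For $t>0$ and $0\le\beta<1$, put
$$\sigma(t)=-\ln(1-e^{-t}),\qquad h(t)=(e^t-1)\sigma(t),\qquad g_\beta(t)=h(t)\sigma(t)^{-\beta}.$$
If $p=e^{-t}$, then $\sigma(t)=\ln\frac1{1-p}$. So AND adds values of $t$, and OR adds values of $\sigma$. As $t\to0$, we have $\sigma(t)\sim\ln(1/t)$ and $h(t)\sim t\ln(1/t)$. As $t\to\infty$, we have $\sigma(t)\sim e^{-t}$ and $h(t)\to1$.

For real $k>1$ and $T>0$, put
$$m_k(T)=\frac{\sigma(T/k)}{\sigma(T)},\qquad\rho_k(T)=\frac{k\,h(T/k)}{h(T)}.$$
Finally, let
$$L(p)=\frac{1-p}{\ln(1/p)}=\int_0^1p^z\,dz.$$
The integral shows that $L$ is continuous, strictly increasing and strictly concave on $[0,1]$, with $L(0)=0$ and $L(1)=1$.

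## 2 A lower bound for every scale

### 2.1 The slope at the fixed point

We first collect the calculus used throughout the paper.

▶ **Lemma 8.** *Let $0\le\beta<1$ and $\eta=1-\beta$. Then $g_\beta$ is strictly increasing. For some $t_0\in(0,\infty]$, it is concave to the left of $t_0$ and convex to the right. The function $h=g_0$ is strictly concave everywhere. Also*
$$\frac{t\,g_\beta'(t)}{g_\beta(t)}=E_\beta(e^{-t}),\qquad\text{where}\quad E_\beta(p)=\frac{1-\eta L(1-p)}{L(p)}.\tag{1}$$

**Proof.** Write $s=\sigma(t)$. Then $e^{-t}=1-e^{-s}$ and $ds/dt=-1/(e^t-1)=-(e^s-1)$. Since $g_\beta=(e^t-1)s^\eta$,
$$g_\beta'=s^{\eta-1}(e^ts-\eta).$$
This is positive because $s>e^{-t}$. With $p=e^{-t}$, it gives $tg_\beta'/g_\beta=t(1-\eta p/s)/(1-p)$, which is (1). Differentiating again,
$$g_\beta''=e^ts^\eta\left[1-\eta\,\frac{e^s-1}{s}-\eta\beta\,\frac{e^s-2+e^{-s}}{s^2}\right].$$
Both fractions increase from $1$ to $\infty$ as $s$ increases, as their power series show. Since $s$ decreases from $\infty$ as $t$ increases, the bracket is increasing in $t$ and negative for small $t$. When $\beta=0$, it is always negative. ◀

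It is convenient to define $F_{k,\ell}$ and $\lambda(k,\ell)$ for all real $k,\ell>1$.

▶ **Lemma 9.** *Let $k,\ell>1$ be real.*

1. *$m_k$ increases strictly from $1$ to $\infty$, $\rho_k$ increases from $1$ to $k$, and $\rho_k(T)/T$ decreases.*
2. *$F_{k,\ell}$ has a unique fixed point in $(0,1)$, and $\lambda(k,m_k(T))=\rho_k(T)$. The function $\lambda$ is symmetric and increasing in each argument. Also $\lambda(k,\ell)\le k$, and $\lambda(k,\ell)\to k$ as $\ell\to\infty$.*
3. *If $k\ge2$, then $e^{T/2}\le m_k(T)\le e^T(1+\ln k)$.*
4. *For fixed $\gamma>0$, both $\rho_k(\gamma\ln k)$ and $\lambda(k,k^\gamma)$ are $(\gamma+o(1))\ln^2k$ as $k\to\infty$.*

**Proof.** (1) We have $t\sigma'(t)/\sigma(t)=-t/h(t)$. Since $h$ is strictly concave and $h(0+)=0$, the ratio $t/h(t)$ is strictly increasing. Hence
$$\frac{d\ln m_k}{d\ln T}=\frac T{h(T)}-\frac{T/k}{h(T/k)}>0.$$
Next, $E_0(p)=\frac{1-L(1-p)}p\cdot\frac p{L(p)}$, and both factors are positive and increasing by concavity of $L$. Hence
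$$\frac{d\ln\rho_k}{d\ln T}=E_0(e^{-T/k})-E_0(e^{-T})>0.$$
The limits follow from §1.2. Lastly, $\rho_k(T)/T$ is the product of the decreasing functions $h(T/k)/(T/k)$ and $1/h(T)$.

(2) A point $y$ is fixed exactly when, for some $x$,
$$x=y^k,\qquad1-y=(1-x)^\ell.\tag{2}$$
Writing $x=e^{-T}$, this says $\ell=m_k(T)$, which has exactly one solution. At that point,
$$\lambda(k,\ell)=k\ell\,\frac{x(1-y)}{y(1-x)}=k\,m_k(T)\,\frac{e^{T/k}-1}{e^T-1}=\rho_k(T).$$
Both (2) and the first expression for $\lambda$ are invariant under $(k,\ell,x,y)\mapsto(\ell,k,1-y,1-x)$, so $\lambda$ is symmetric. The remaining claims follow from part 1.

(3) The function $e^t\sigma(t)=\sum_{j\ge1}e^{-(j-1)t}/j$ is decreasing and at least $1$. So $m_k(T)\ge e^{T-T/k}\ge e^{T/2}$. Also $1-e^{-T}\le k(1-e^{-T/k})$, so $\sigma(T/k)\le\sigma(T)+\ln k$. Hence $m_k(T)\le1+e^T\ln k$.

(4) At $T=\gamma\ln k$, the asymptotics in §1.2 give $\rho_k(T)\sim\gamma\ln^2k$ and $m_k(T)=k^{\gamma+o(1)}$. Apply this at $\gamma\pm\delta$, use part 2, and let $\delta\to0$. ◀

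### 2.2 The lower bound

For a smooth scale, the slope of a map at a fixed point does not depend on the scale, and the lower bound follows at once. Definition 1 assumes neither smoothness nor continuity. We show that finite losses force enough regularity.

▶ **Proposition 10.** *For every scale $D$ and all integers $k,\ell\ge2$, we have $\mathsf{And}_D(k)\,\mathsf{Or}_D(\ell)\ge\lambda(k,\ell)$.*

**Proof.** Both losses are positive, so we may assume that both are finite. Let $K$ be their product.

Consider an affine map $z\mapsto c+az$ with $a,c>0$ and $a+c<1$. It can be realized by an AND with $k-1$ constant classifiers whose probabilities multiply to $a/(1-c)$, followed by an OR with $\ell-1$ constant classifiers whose OR accepts with probability $c$. It therefore expands $D$ by at most $K$.

For a closed interval $I\subset(0,1)$, write $|I|$ for its Euclidean length and $D(I)$ for the $D$-distance between its endpoints. Let $y$ be the fixed point of $F=F_{k,\ell}$, and let $I_0$ be a nondegenerate closed interval of finite $D$-length $S$. Choose $\mu>0$ so that $[\mu,1-\mu]$ contains $I_0$ and a neighborhood of $y$. For nondegenerate closed intervals $I,J$,
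$$J\subseteq[\mu,1-\mu]\ \text{ and }\ |J|<\mu|I|\quad\Longrightarrow\quad D(J)\le K\,D(I).\tag{3}$$
Indeed, the increasing affine map from $I$ onto $J$ has slope less than $\mu$. It therefore sends $[0,1]$ into $(0,1)$ and has the form above.

Let $\delta>0$ be small. Cut $I_0$ into $n=\lfloor\mu|I_0|/(2\delta)\rfloor$ equal pieces. Some piece $I$ has $D(I)\le S/n$, so (3) gives $D(y,y+\delta)\le KS/n$.

Now cut $I_0$ into $n'=\lceil2|I_0|/(\mu\delta)\rceil$ equal pieces. By the triangle inequality, some piece $J$ has $D(J)\ge D(I_0)/n'$, so (3) gives $D(y,y+\delta)\ge D(I_0)/(Kn')$.

Thus there are constants $c_1,c_2>0$ with $c_1\delta\le D(y,y+\delta)\le c_2\delta$ for all small $\delta$. The map $F$ is increasing and expands $D$ by at most $K$. For its $j$-th iterate and all sufficiently small $\delta$,
$$c_1\big(F^{j}(y+\delta)-y\big)\le D\big(y,F^j(y+\delta)\big)\le K^jc_2\delta.$$
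Dividing by $\delta$ and letting $\delta\to0$ gives $c_1\lambda(k,\ell)^j\le c_2K^j$. Taking $j$-th roots and letting $j\to\infty$ finishes the proof. ◀

## 3 Scales that attain the bound

### 3.1 Weighted scales

A *weight* is a continuous function $w:(0,1)\to(0,\infty)$. It defines the scale $D(p,q)=|\int_p^qdz/w(z)|$. Put
$$w_\wedge(t)=e^tw(e^{-t}),\qquad w_\vee(s)=e^sw(1-e^{-s}).$$

▶ **Lemma 11.** *The scale with weight $w$ has*
$$\mathsf{And}_D(k)=\sup_{t_1,\dots,t_k>0}\frac{\sum_iw_\wedge(t_i)}{w_\wedge(\sum_it_i)},\qquad\mathsf{Or}_D(k)=\sup_{s_1,\dots,s_k>0}\frac{\sum_iw_\vee(s_i)}{w_\vee(\sum_is_i)}.$$

**Proof.** Let $\varphi$ be an antiderivative of $1/w$. Then $\mathsf{And}_D(k)$ is the Lipschitz constant, for the maximum norm, of the map $z\mapsto\varphi(\prod_i\varphi^{-1}(z_i))$. This map is continuously differentiable on a product of intervals, so its Lipschitz constant is the supremum of the $1$-norm of its gradient. At $z_i=\varphi(e^{-t_i})$, its $i$-th partial derivative is $w_\wedge(t_i)/w_\wedge(\sum_jt_j)$. The formula for OR follows by taking the mirror image. ◀

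The next lemma is a standard smoothing argument. It reduces these suprema to equal inputs.

▶ **Lemma 12.** *Let $g:(0,\infty)\to(0,\infty)$ be increasing and continuously differentiable, concave to the left of some $t_0\in(0,\infty]$ and convex to its right. Suppose $a\ge1$ and $k\,g(T/k)\le a\,g(T)$ for all $T>0$. Then $\sum_{i=1}^kg(t_i)\le a\,g(\sum_it_i)$ for all $t_1,\dots,t_k>0$.*

**Proof.** Let $T=\sum_it_i$ and $\Phi=\sum_ig(t_i)-a\,g(T)$. Whenever $t_j\ge t_0$, we have $0\le g'(t_j)\le g'(T)$, so $\partial\Phi/\partial t_j\le0$. Lowering each such $t_j$ to $t_0$ therefore does not decrease $\Phi$. Once all $t_i\le t_0$, Jensen's inequality gives $\Phi\le k\,g(T/k)-a\,g(T)\le0$. ◀

### 3.2 Power scales

▶ **Proposition 13.** *For $0<\beta<1$ and integers $k,\ell\ge2$, we have $\mathsf{Or}_{P_\beta}(\ell)=\ell^\beta$ and*
$$\mathsf{And}_{P_\beta}(k)=\sup_{T>0}\frac{k\,g_\beta(T/k)}{g_\beta(T)}=\sup_{T>0}\frac{\rho_k(T)}{m_k(T)^\beta}=\sup_{\text{real }z>1}\frac{\lambda(k,z)}{z^\beta}.\tag{4}$$

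**Proof.** Up to a constant factor, which does not affect losses, $P_\beta$ has weight $w(p)=(1-p)(\ln\frac1{1-p})^{1-\beta}$. So $w_\vee(s)=s^{1-\beta}$ and $w_\wedge=g_\beta$. Lemma 11 and concavity of $s^{1-\beta}$ give the OR loss.

The three suprema in (4) agree by the definitions and Lemma 9(2). They are at least $1$, as one sees by letting $T\to0$. Lemmas 8, 11 and 12 now show that they equal the AND loss. ◀

It remains to choose $\beta$ so that the last supremum is attained at $z=\ell$.

**Proof of Theorem 5.** The lower bound is Proposition 10. For equality, let $x<y$ solve (2). Choose $\xi,\eta>0$ so that
$$G(p)=\xi L(p)+\eta L(1-p)$$
satisfies $G(x)=G(y)=1$. To do so, take
$$\frac\xi\eta=\frac{L(1-x)-L(1-y)}{L(y)-L(x)}>0,$$
which makes $G(x)=G(y)$, and then normalize. Since $G$ is strictly concave, $G>1$ on $(x,y)$ and $G<1$ on $[0,1]\setminus[x,y]$. In particular $\eta=G(0)<1$. Set $\beta(k,\ell)=\beta=1-\eta$.

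By (1), we have $E_\beta(p)=\xi+(1-G(p))/L(p)$. Therefore
$$\ln\frac{g_\beta(T)}{g_\beta(T/k)}=\xi\ln k+\int_{T/k}^T\frac{1-G(e^{-t})}{L(e^{-t})}\,\frac{dt}t.$$
Let $T^*=\ln(1/x)$, so that $\ln(1/y)=T^*/k$. The integrand is negative exactly on $(T^*/k,T^*)$. The integral is thus smallest at $T=T^*$, and so the suprema in (4) are attained there. Since $m_k(T^*)=\ell$, we obtain
$$\mathsf{And}_{P_\beta}(k)=\lambda(k,\ell)\,\ell^{-\beta}.$$
Multiplying by $\mathsf{Or}_{P_\beta}(\ell)=\ell^\beta$ gives equality. ◀

## 4 The frontier

We now prove Theorem 6. An OR of $k^n$ classifiers is a tree of depth $n$ of ORs of $k$ classifiers, so $\mathsf{Or}_D(k^n)\le\mathsf{Or}_D(k)^n$. If $\mathsf{Or}_D(k)\le B$, Proposition 10 therefore gives $\mathsf{And}_D(k)\ge\lambda(k,k^n)B^{-n}$ for every $n\ge1$. This proves
$$A(k,B)\ge\Lambda(k,B).\tag{5}$$
We match (5) with three constructions, according to the size of the budget.

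### 4.1 Budgets near one

**Proof of Theorem 6(a).** Lemma 9(2) gives $\Lambda(k,1)=k$. The multiplicative scale attains this value. ◀

**Proof of Theorem 6(b).** Let $B=1+\epsilon\le2<k$, let $\beta=\ln B/\ln k\in(0,1)$, and let $a=\mathsf{And}_{P_\beta}(k)$. Note that $\mathsf{Or}_{P_\beta}(k)=B$. Given $z=k^\nu>1$, put $n=\lceil\nu\rceil$. Then
$$\lambda(k,z)z^{-\beta}\le\lambda(k,k^n)B^{-\nu}\le B\cdot\lambda(k,k^n)B^{-n}.$$
By (4) and (5),
$$\Lambda(k,B)\le A(k,B)\le a\le B\,\Lambda(k,B).\tag{6}$$

It suffices to estimate $a$. Lemma 9(1) gives $\rho_k(T)\le\rho_k(1/\beta)\max(1,\beta T)$. By Lemma 9(3),
$$a\le\rho_k(1/\beta)\cdot\sup_{T>0}\,\max(1,\beta T)\,e^{-\beta T/2}=\rho_k(1/\beta).$$
The same part of the lemma gives $m_k(1/\beta)^\beta\le e\,k^\beta=eB$, so $a\ge\rho_k(1/\beta)/(2e)$.

Since $1/\beta>1$, we have $h(1)\le h(1/\beta)\le1$. Also $h(t)=\Theta(t\ln(1+1/t))$ on $(0,\infty)$, because the ratio is continuous, positive and tends to $1$ at both ends. Hence
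$$\rho_k(1/\beta)=\Theta\big(\beta^{-1}\ln(1+k\beta)\big).$$
Finally, $N\le1/\beta\le N/\ln2$. ◀

### 4.2 Fixed budgets

Power scales pay a supremum over real $z$ in (4), whereas (5) involves only integer powers of $k$. To obtain the right constant, we build the integrality into the weight.

**Proof of Theorem 6(c).** By Lemma 9(4), $\liminf_k\Lambda(k,B)/\ln^2k\ge nB^{-n}$ for each $n$. With (5), this gives the lower bound.

For the upper bound, fix $1<b<B$ and write $\kappa=\kappa(b)$. For $\tau\ge0$, define
$$f(\tau)=\max_{n=0,1,2,\dots}\frac{\tau+n}{b^n}.$$
This function is nondecreasing and $1$-Lipschitz, and it satisfies
$$f(0)=\kappa,\qquad f(\tau)\ge\max(\kappa,\tau),\qquad f(\tau+1)\le b\,f(\tau).$$
Let $D$ be the scale with weight
$$w(p)=(1-p)\ln\frac1{1-p}\cdot f\Big(\frac{\ln(1/p)}{\ln k}\Big).\tag{7}$$

*The OR loss.* Given $s_1,\dots,s_k>0$ with sum $s$, put
$$\theta_i=s_i/s,\qquad p_i=1-e^{-s_i},\qquad p=1-e^{-s},$$
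and let $\tau_i=\ln(1/p_i)/\ln k$ and $\tau=\ln(1/p)/\ln k$. The ratio in Lemma 11 is $\sum_i\theta_if(\tau_i)/f(\tau)$.

Concavity of $1-e^{-s}$ gives $p_i\ge\theta_ip$, so
$$\tau_i\le\tau+1+\frac{\ln(1/(k\theta_i))}{\ln k}.$$
Writing $\ln^+=\max(0,\ln)$, we get
$$f(\tau_i)\le b\,f(\tau)+\frac{\ln^+(1/(k\theta_i))}{\ln k}.$$
Since $\theta\ln^+(1/(k\theta))\le1/(ek)$ for all $\theta>0$, and $f(\tau)\ge\kappa$,
$$\mathsf{Or}_D(k)\le b+\frac1{e\kappa\ln k}.$$
This is at most $B$ for large $k$.

*The AND loss.* Here $w_\wedge(t)=h(t)f(t/\ln k)$. Given $t_1,\dots,t_k>0$ with sum $T$, put $\tau=T/\ln k$. Since $h$ is concave and increasing,
$$\sum_iw_\wedge(t_i)\le\sum_ih(t_i)\Big(\kappa+\frac{t_i}{\ln k}\Big)\le\kappa\,k\,h(T/k)+\tau\,h(T).$$
Divide by $w_\wedge(T)\ge h(T)\max(\kappa,\tau)$. The ratio in Lemma 11 is then at most
$$\rho_k(T)\min\Big(1,\frac{\kappa\ln k}T\Big)+1.$$
By Lemma 9(1), this expression is largest at $T=\kappa\ln k$. By Lemma 9(4),
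$$\mathsf{And}_D(k)\le\rho_k(\kappa\ln k)+1=(\kappa(b)+o(1))\ln^2k.$$

The function $\kappa(\cdot)$ is continuous on $(1,\infty)$, since locally it is a maximum of finitely many continuous functions. Letting $b\uparrow B$ completes the proof. ◀

▶ **Remark 14** (What is given up). The multiplicative scale has weight $p$. So $w(p)/p=w_\wedge(\ln\frac1p)$ measures how lenient a weighted scale is near $p$, relative to multiplicative fairness. Taking all $t_i=1$ in Lemma 11 gives
$$\frac{w_\wedge(k)}{w_\wedge(1)}\ge\frac k{\mathsf{And}_D(k)}.$$
Any weighted scale that improves on the loss $k$ must therefore be correspondingly more lenient at $p=e^{-k}$ than at $p=1/e$.

Little extra leniency is needed at polynomially small probabilities. For $k^{-c}\le p\le1/2$, the weight (7) satisfies $\kappa\ln2\le w(p)/p\le\kappa+c$. On this range it agrees with multiplicative fairness up to factors independent of $k$. Also, the scale (7) and the scales $R_r$ place $0$ at infinite distance from every positive probability. They therefore still forbid giving one individual a small chance and a similar individual none, which is the defect of additive fairness in [7, Examples 3 and 4].

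### 4.3 Larger budgets

**Proof of Theorem 6(d).** Let $\beta=\beta(k,k)$ and $b=k^\beta$. We first check that $b<3.2$.

When $k=\ell$, the symmetry and uniqueness of the solution to (2) give $y=1-x$. So in the proof of Theorem 5, $\xi=\eta=1/(L(x)+L(y))$. Put $T=\ln(1/x)$. Then $L(x)\le1/T$ and $L(y)\le1$, so $\beta\le1/(T+1)$. Also $k=T/\sigma(T)\le Te^T$. Using $\ln T\le1+T/e^2$,
$$\ln b\le\frac{T+\ln T}{T+1}\le1+e^{-2}<\ln3.2.$$

By Theorem 5, $P_\beta$ has AND and OR losses $(\lambda_k/b,\ b)$, and its mirror image has losses $(b,\ \lambda_k/b)$. Let $w_0$ and $w_1$ be their weights. For $0\le\theta\le1$, let $D$ have weight $w_0^{1-\theta}w_1^\theta$. Hölder's inequality applied to Lemma 11 gives
$$\mathsf{Or}_D(k)\le b^{1-\theta}(\lambda_k/b)^\theta,\qquad\mathsf{And}_D(k)\le(\lambda_k/b)^{1-\theta}b^\theta.$$
Since $b\le B\le\lambda_k/b$, we can choose $\theta$ so that the first bound is $B$. The second is then $\lambda_k/B$. Together with (5) and $\Lambda(k,B)\ge\lambda_k/B$, this gives $A(k,B)=\Lambda(k,B)=\lambda_k/B$. ◀

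**Proof of Theorem 6(e).** Fix $0<\delta\le1$ and let $k\ge3$. On $[1,1+\delta]$, the ratio $A/\Lambda$ is at most $1+\delta$ by part (a) and (6). On $[3.2,\lambda_k/3.2]$, it equals $1$ by the proof of (d).

On $[1+\delta,3.2]$, the proof of (c) shows that $A(k,B)/\ln^2k$ and $\Lambda(k,B)/\ln^2k$ both converge pointwise to $\kappa(B)$. They are monotone in $B$, and the limit is continuous, so the convergence is uniform on this compact interval. Since $\kappa$ is positive there, $A/\Lambda\to1$ uniformly. As $\delta$ was arbitrary, the claim follows. ◀

## 5 One scale for every number of classifiers

**Proof of Theorem 7.** Let $\varphi(p)=(\ln\frac1p)^{1/r}$. Then $\varphi(\prod_ip_i)$ is the $r$-norm of the vector $(\varphi(p_i))_i$. By the triangle inequality for this norm,
$$R_r\Big(\prod_ip_i,\ \prod_iq_i\Big)\le\Big(\sum_iR_r(p_i,q_i)^r\Big)^{1/r}.$$
This proves the claim about $C_{AND}$.

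Put $\beta=1/r$. The scale $R_r$ is the mirror image of $P_\beta$. Proposition 13 and the symmetry of $\lambda$ give $\mathsf{And}_{R_r}(k)=k^\beta$ and
$$\mathsf{Or}_{R_r}(\ell)=\sup_{z>1}\frac{\lambda(z,\ell)}{z^\beta}=\sup_{T>0}\ \frac{\ell\,(e^{T/\ell}-1)}{e^T-1}\;m_\ell(T)^{1-\beta}.\tag{8}$$

We next estimate (8). Take $T=1$, and use $\ell(e^{1/\ell}-1)\ge1$ and $\sigma(1/\ell)\ge\ln\ell$. This gives
$$\mathsf{Or}_{R_r}(\ell)\ge\frac1{e-1}\Big(\frac{\ln\ell}{\sigma(1)}\Big)^{1-\beta}.$$
For $\ell\ge2/\beta$, we have $\ell(e^{T/\ell}-1)\le Te^{\beta T/2}$. By Lemma 9(3),
$$\mathsf{Or}_{R_r}(\ell)\le(1+\ln\ell)^{1-\beta}\cdot\sup_{T>0}\frac{Te^{(1-\beta/2)T}}{e^T-1},$$
and this supremum is finite. For the finitely many smaller $\ell$, the loss is at most $\ell$, since $\lambda(z,\ell)\le\ell$. This proves the stated order of growth.

Finally, suppose that $\mathsf{And}_D(k)\le Mk^\beta$ for all $k\ge2$. Given real $z>1$, let $k=\lceil z\rceil$. Then
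$$k^{-\beta}\ge z^{-\beta}(1+1/z)^{-\beta}\ge z^{-\beta}(1-\beta/z).$$
By Proposition 10, the monotonicity of $\lambda$, and the bound $\lambda(z,\ell)\le z$,
$$M\cdot\mathsf{Or}_D(\ell)\ge\frac{\lambda(k,\ell)}{k^\beta}\ge\frac{\lambda(z,\ell)}{z^\beta}\Big(1-\frac\beta z\Big)\ge\frac{\lambda(z,\ell)}{z^\beta}-\beta.$$
Taking the supremum over $z$ and applying (8) finishes the proof. ◀

## References

1. Michael Ben-Or and Nathan Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *26th Annual Symposium on Foundations of Computer Science*, pages 408–416, 1985.
2. Ravi B. Boppana. Amplification of probabilistic Boolean formulas. *Advances in Computing Research*, 5:27–45, 1989.
3. Ravi B. Boppana. A useful inequality for the binary entropy function. *arXiv preprint*, 2023. `arXiv:2301.09664`.
4. Cynthia Dwork, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Richard Zemel. Fairness through awareness. In *Proceedings of the 3rd Innovations in Theoretical Computer Science Conference*, pages 214–226, 2012.
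5. Cynthia Dwork and Christina Ilvento. Fairness under composition. *arXiv preprint*, 2018. `arXiv:1806.06122`.
6. Edward F. Moore and Claude E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208 and 281–297, 1956.
7. Milan Mossé. Multiplicative metric fairness under composition. In *4th Symposium on Foundations of Responsible Computing*, pages 4:1–4:11, 2023.
8. Boon Suan Ho. A generalization of Boppana's entropy inequality. *arXiv preprint*, 2026. `arXiv:2601.19327`.
9. Gian-Carlo Rota and W. Gilbert Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.
10. Waloddi Weibull. A statistical distribution function of wide applicability. *Journal of Applied Mechanics*, 18:293–297, 1951.
11. Leslie G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3):363–366, 1984.
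12. Raphael Yuster. Almost $k$-union closed set systems. *arXiv preprint*, 2023. `arXiv:2302.12276`.
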